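# Continuity or Collapse: A Sharp Boundary Threshold for Lipschitz-Filter Encoders of Three-Dimensional Silhouettes

Claude

*Autonomous unpublished manuscript*

## Abstract

To fit a differential equation to a video, one needs latent states that move at bounded speed. Zhu, Pan and Li (2025) proved that convolutional encoders with Lipschitz filters have this property, called δ-continuity, for rigid motion in the plane. They left projections of three-dimensional motion open. We study this case for binary orthographic silhouettes, in the limit of small pixels, for encoders whose stability constants do not depend on the resolution.

If a star-shaped body has a Lipschitz radial function, every such encoder is δ-continuous. For every weaker concave modulus of continuity, there is a residual set of bodies with that modulus on which every δ-continuous encoder with Lipschitz first-layer filters is asymptotically constant. This holds even for uniform rotation about a fixed axis. We also show that, for unions of $K$ convex pieces, the worst-case continuity constant has order exactly $K$.

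## 1 Introduction

Many mechanical systems are observed only through a camera. A common way to model them is to encode each frame as a short vector and fit a differential equation to the resulting sequence (Greydanus et al., 2019). The encoder then has two duties. Its output must vary in a Lipschitz way with the physical state, and it must retain enough information to reconstruct the frame.

Zhu, Pan and Li (2025) formalized the first duty as δ-continuity. They proved that Lipschitz filters in the early layers guarantee it for disjoint rigid bodies in the plane, and based their continuity-preserving autoencoders (CpAEs) on this theorem. They named the projection of three-dimensional motion as a problem for future work.

In three dimensions, parts of a body at different depths slide past one another in the image. A slow rotation can therefore imitate a much faster motion. We show that a body can imitate its own rotation at arbitrarily high speed, as far as Lipschitz filters can tell. For such a body the two duties of the encoder are incompatible. Our contributions are the following.

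- We prove a sharp threshold for star-shaped bodies (Theorem 3.2). With a Lipschitz radial function, all encoders of CpAE type are δ-continuous. Under any weaker concave modulus, for a Baire-generic body, the only δ-continuous ones are asymptotically constant. One body works for all depths, widths and Lipschitz activations.
- We construct a union of $O(K)$ convex polytopes on which the continuity constant of every bounded-filter encoder is at least $K/10$ times its sensitivity to a vertical translation. The order $K$ is optimal (Theorem 3.1).
- We give elementary positive results for overlapping and non-rigid bodies made of regular pieces (Proposition 3.1), and for arbitrary compact bodies when the first layer takes a maximum instead of a sum (Section 3.5).

### 1.1 Related works

**Stability of convolutional networks.** Stability under deformations of the image plane was studied by Mallat (2012), Grohs et al. (2016), Wiatowski and Bölcskei (2018), and Bietti and Mairal (2019). Nicola and Trapasso (2022) found the regularity threshold on the deformation for the scattering transform. King et al. (2026) proved Lipschitz bounds under affine maps. A change of viewpoint need not be a deformation of the image plane, so these results do not cover our setting.

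**Images of moving objects.** Donoho and Grimes (2005) and Wakin et al. (2005) showed that moving edges make image manifolds non-differentiable, and studied them after smoothing. Our obstruction survives smoothing. Zhang et al. (2013) bounded the change of cast shadows through the length of the curves that cast them, and Proposition 3.1 is an estimate of the same kind. The magnification of motion by overlapping periodic patterns is the classical moiré effect (Hutley et al., 1994).

**Sets with prescribed projections.** Talagrand (1980) constructed compact planar sets whose projection lengths form a prescribed upper semicontinuous function of the direction. Falconer's digital sundial (1986) is a Borel set with essentially prescribed shadows in almost every direction; see Chang et al. (2023) for a nonlinear version. These results already show that a particular feature, such as the area of a shadow, can be discontinuous. We borrow from this literature the idea of a pattern that is nearly invisible from some directions and opaque from others. The use of Baire category for such constructions follows Körner (2003). The new points here are that the body is arbitrarily close to Lipschitz, and that the conclusion holds for all Lipschitz-filter encoders at once.

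## 2 Learning latent dynamical models from silhouettes

We use the observation model of Zhu et al. (2025). A state $z\in\mathcal Z$ determines a compact set $\mathcal S(z)\subset[0,1]^2$. At pixel size $\delta$, the binary image $\mathbf I_\delta(S)$ lights the pixels that meet $S$. An *encoder* is a family $\{\mathcal E_\delta\}$ of maps from images to a fixed latent space. Put $Z_\delta(z)=\mathcal E_\delta\circ\mathbf I_\delta\circ\mathcal S(z)$. There are two objectives.

- **Continuity.** The encoder should be *δ-continuous*: there is a constant $c$ such that, for each pair $z,z'$, we have $\|Z_\delta(z)-Z_\delta(z')\|\le c\|z-z'\|$ for all sufficiently small $\delta$.
- **Reconstruction.** Decoders $\mathcal D_\delta$ should approximately recover the image from $Z_\delta(z)$.

Both can be discussed through the pseudometric
$$
\Delta(S,S')=\limsup_{\delta\to0}\|\mathcal E_\delta\circ\mathbf I_\delta(S)-\mathcal E_\delta\circ\mathbf I_\delta(S')\|,
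\qquad \Delta(z,z')=\Delta(\mathcal S(z),\mathcal S(z')).
$$
An encoder is δ-continuous exactly when $\Delta(z,z')\le c\|z-z'\|$ for some finite $c$. We call the least such $c$ its *continuity constant*.

The encoder *collapses* on $\mathcal Z$ if $\Delta$ vanishes on $\mathcal Z\times\mathcal Z$. Collapse rules out reconstruction by decoders that have a common modulus of continuity into $L^1([0,1]^2)$. Indeed, by the triangle inequality, the reconstruction errors at $z$ and $z'$ then add up to at least $|\mathcal S(z)\triangle\mathcal S(z')|-o(1)$.

## 3 Limits of continuity preservation

### 3.1 Mathematical formulation

For compact planar sets, define
$$
d(S,S')=\sup\Big\{\int_S g-\int_{S'}g\ :\ |g|\le1,\ \operatorname{Lip}(g)\le1\Big\}.
$$
This is at most $|S\triangle S'|$, and it is unchanged when the same isometry is applied to both sets.

**Definition 3.1.** An encoder is *area-stable* with constant $L$ if $\Delta(S,S')\le L|S\triangle S'|$. It is *regular* with constant $L$ if $\Delta(S,S')\le L\,d(S,S')$. These inequalities are required only for silhouettes of the system under consideration.

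Regular encoders are area-stable. The encoders analyzed by Zhu et al. have layers
$$
[\mathbf I_l]_i=\varepsilon_l\sum_{j\in\{0,\dots,J_l\}^2}[\mathbf I_{l-1}]_{s_li+j}\,\mathcal W_l(j\delta),
\qquad J_l=O(1/\delta),\quad \varepsilon_l=O(\delta^2).
\tag{1}
$$
Here $s_l$ is the stride, and $\mathcal W_l:\mathbb R^2\to[-1,1]$ is a fixed function supported in $[0,J_l\delta]^2$. We allow any fixed number of layers and channels, biases, and Lipschitz activations. We also allow any final map that is Lipschitz for the maximum norm, uniformly in $\delta$.

**Lemma 3.1.** *Every encoder of this form is area-stable. If its first-layer filters are Lipschitz, it is regular. The same holds if the first layer is divided by $|\mathcal S(z)|$, provided these areas are bounded below.*

The proof is in Appendix A.1.

### 3.2 Modeling of motion

Write points of $\mathbb R^3$ as $(x,y,t)$, where $t$ is the depth, and let $\pi(x,y,t)=(x,y)$. A *pose* is a pair $z=(R,a)\in SO(3)\times\mathbb R^2$. The silhouette of a compact body $B$ is
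$$
\mathcal S(z)=\pi(RB)+a.
$$
We consider only poses with $\mathcal S(z)\subset[0,1]^2$, and set $\|z-z'\|=\|R-R'\|_{\rm op}+|a-a'|$. The vertical unit vector of the screen is $\mathbf e=(0,1)$, and rotation about the vertical axis is
$$
R_\theta(x,y,t)=(x\cos\theta+t\sin\theta,\ y,\ -x\sin\theta+t\cos\theta).
$$

Silhouettes of a rigid body always vary in a Lipschitz way in the Hausdorff distance $d_H$. This is enough when they consist of regular pieces. The following statement, proved in Appendix A.1, needs neither rigidity nor disjointness.

**Proposition 3.1.** *Suppose that $d_H(\mathcal S(z),\mathcal S(z'))\le v\|z-z'\|$, and that each $\mathcal S(z)$ is a union of at most $K$ compact pieces. Let the encoder be area-stable with constant $L$.*

1. *If the pieces are convex, its continuity constant is at most $18KLv$.*
2. *If each piece is star-shaped with respect to all points of some disc of radius $\kappa$, its continuity constant is at most $6KLv/\kappa$.*

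### 3.3 Why the planar bound fails

For rigid motion in the plane, a change of variables bounds $d(\mathcal S(z),\mathcal S(z'))$ by the largest displacement of a point. The complexity of the shape plays no role. In three dimensions, the factor $K$ in Proposition 3.1 is necessary.

Consider a thin plate bounded above and below by edges of slope $K$ or $-K$. A horizontal displacement by $\theta$ moves these edges vertically by $K\theta$. If plates of opposite slopes are placed at opposite depths, a rotation moves all their edges upward together. Appendix A.2 turns this into the following theorem.

**Theorem 3.1.** *For every even $K\ge2$ there is a connected union of $2K+2$ convex polytopes, some of them flat, with the following properties. Its silhouette at $R=\mathrm{Id}$ has area $1/25$. If an open set of poses contains the segment from $z_0=(\mathrm{Id},a)$ to $z_1=(\mathrm{Id},a+h\mathbf e)$, where $h>0$, then every area-stable encoder has continuity constant*
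$$
c\ \ge\ \frac K{10}\cdot\frac{\Delta(z_0,z_1)}{h}
$$
*on that set.*

The bound does not involve $L$, so a larger network cannot avoid it. The encoder that sums $\delta^2y$ over the lit pixels is regular with $L=1$ and has $\Delta(z_0,z_1)=h/25$. For this encoder $c\ge K/250$, which matches Proposition 3.1 in order.

### 3.4 The threshold between continuity and collapse

A *gauge* is a positive continuous function $N$ on the unit sphere $\mathbb S^2$, extended to $\mathbb R^3$ by $N(uX)=uN(X)$ for $u\ge0$. It defines the body $B_N=\{N\le1\}$, a star-shaped topological ball with radial function $1/N$.

Let $\omega$ be a *concave modulus*, that is, a continuous, increasing, concave function on $[0,2]$ with $\omega(0)=0$. For functions on $\mathbb S^2$ put
$$
\|f\|_\omega=\|f\|_\infty+\sup_{X\ne X'}\frac{|f(X)-f(X')|}{\omega(|X-X'|)}.
$$
Let $\mathfrak B_\omega$ be the set of positive functions in the closure of $C^\infty(\mathbb S^2)$ under this norm. It is an open subset of a Banach space. By Baire's theorem, every *residual* subset (one containing a countable intersection of dense open sets) is dense.

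Since $\omega(u)/u$ is monotone, the two cases below cover all concave moduli.

**Theorem 3.2.**

**(i)** *Suppose that $\omega(u)/u$ is bounded. For every $N\in\mathfrak B_\omega$, every area-stable encoder is δ-continuous on every set of poses of $B_N$.*

**(ii)** *Suppose that $\omega(u)/u\to\infty$ as $u\to0$. There is a residual set $\mathcal G\subset\mathfrak B_\omega$ such that the following holds for each $N\in\mathcal G$. Let $\mathcal Z$ be either*

- *a spin $\{(R_\theta,a):\theta\in\Theta\}$, with $a$ fixed and $\Theta$ an open interval, or*
- *a connected open set of poses.*

*Then every regular encoder that is δ-continuous on $\mathcal Z$ for the body $B_N$ collapses on $\mathcal Z$.*

For example, $\omega(u)=u\log(10/u)$ gives bodies that are Hölder of every exponent below one. By density they can be taken close to an elongated ellipsoid, so that their silhouettes change substantially during a spin. The encoder may be chosen with full knowledge of the body.

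A quantitative form of the obstruction holds for smooth bodies.

**Corollary 3.1.** *For every gauge $N_0$ and every $\varepsilon>0$, there is a $C^\infty$ gauge $N$ with $\|N-N_0\|_\infty<\varepsilon$ and the following property. On a spin of $B_N$ with $\Theta=(-1,1)$, every regular encoder with constant $L$ and continuity constant $c$ satisfies*
$$
\Delta\big((R_{\theta_0},a),(R_{\theta_1},a)\big)\le\varepsilon(c+L)
\qquad\text{for } |\theta_0|,|\theta_1|\le\tfrac12 .
$$

The proofs are in Appendices A.3–A.6. They modify a smooth body in two steps.

First we cut its surface into horizontal terraces. Most sight lines that graze the body then touch it along a whole segment. Moreover, in the distance $d$, a rotation by $\ell$ can be imitated by raising and lowering the terraces by $O(\ell)$.

Next we cover the surface with two lattices of spikes. One lattice displays the original terraces and the other displays the displaced ones. Turning the body by at most $\varepsilon\ell$ brings either display into view. The latent state can thus be advanced through the angle $\ell$ at an average cost of $O(\varepsilon\ell)$.

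Because the segments of contact have a fixed length, the slopes of the spikes stay bounded as $\ell\to0$. This is why the construction works for every modulus weaker than Lipschitz.

### 3.5 Method to restore continuity

The obstruction disappears if the sum in the first layer is replaced by a maximum, as in morphological filtering and PointNet (Qi et al., 2017). For Lipschitz functions $\mathcal W_1,\dots,\mathcal W_k$, use the features
$$
\max\{\mathcal W_i(j\delta):\ \text{pixel } j\text{ is lit}\},\qquad i=1,\dots,k.
$$
Between two nonempty sets, the $i$-th feature changes by at most $\operatorname{Lip}(\mathcal W_i)\,(d_H(S,S')+2\sqrt2\,\delta)$. This encoder is therefore δ-continuous for every nonempty compact body.

It need not collapse. Take $\mathcal W_i(q)=-|q-p_i|$, where the $p_i$ form an $\varepsilon$-net of the frame. The features converge to $-\operatorname{dist}(p_i,S)$, so $\Delta(S,S')\ge d_H(S,S')-2\varepsilon$. The price is that a single stray pixel can change a feature by a constant.

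## 4 Summary

We have determined the modulus of continuity that a star-shaped body needs for the guarantee of Lipschitz filters to extend to three dimensions. The guarantee holds for Lipschitz radial functions. Under any weaker concave modulus, it holds for a generic body only when the encoder collapses. For unions of $K$ convex pieces, the optimal constant grows linearly in $K$.

These results concern binary orthographic silhouettes as $\delta\to0$, and we report no experiments. What fails in Theorem 3.2(ii) is the Lipschitz bound: by (3) below, regular encoders still have modulus $O(\omega)$ under rotation. Shaded images, and encoders whose stability constants grow with the resolution, are not covered.

## References

- A. Bietti and J. Mairal. Group invariance, stability to deformations, and complexity of deep convolutional representations. *JMLR*, 2019.
- A. Chang, A. McDonald and K. Taylor. Prescribed projections and efficient coverings by curves in the plane. arXiv:2310.08776, 2023.
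- W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Math. Ann.* 117, 1939.
- D. Donoho and C. Grimes. Image manifolds which are isometric to Euclidean space. *J. Math. Imaging Vision* 23, 2005.
- K. Falconer. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.* 53, 1986.
- S. Greydanus, M. Dzamba and J. Yosinski. Hamiltonian neural networks. *NeurIPS*, 2019.
- P. Grohs, T. Wiatowski and H. Bölcskei. Deep convolutional neural networks on cartoon functions. arXiv:1605.00031, 2016.
- M. Hutley, R. Hunt, R. Stevens and P. Savander. The moiré magnifier. *Pure Appl. Opt.* 3, 1994.
- E. King, D. Mixon, M. Perlmutter and L. Ver Hoef. Transversal pooling neural networks. arXiv:2609.36237, 2026.
- T. Körner. Besicovitch via Baire. *Studia Math.* 158, 2003.
- S. Mallat. Group invariant scattering. *Comm. Pure Appl. Math.* 65, 2012.
- F. Nicola and S. I. Trapasso. Stability of the scattering transform for deformations with minimal regularity. arXiv:2205.11142, 2022.
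- C. Qi, H. Su, K. Mo and L. Guibas. PointNet: Deep learning on point sets for 3D classification and segmentation. *CVPR*, 2017.
- M. Talagrand. Sur la mesure de la projection d'un compact et certaines familles de cercles. *Bull. Sci. Math.* 104, 1980.
- M. Wakin, D. Donoho, H. Choi and R. Baraniuk. The multiscale structure of non-differentiable image manifolds. *Proc. SPIE Wavelets XI*, 2005.
- T. Wiatowski and H. Bölcskei. A mathematical theory of deep convolutional neural networks for feature extraction. *IEEE Trans. Inf. Theory* 64, 2018.
- Y. Zhang, C. Mu, H.-W. Kuo and J. Wright. Toward guaranteed illumination models for non-convex objects. arXiv:1307.1437, 2013.
- A. Zhu, Y. Pan and Q. Li. Continuity-preserving convolutional autoencoders for learning continuous latent dynamical models from images. *ICLR*, 2025. arXiv:2502.00754.

## A Appendix

### A.1 Proofs of the upper bounds

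**Proof of Lemma 3.1.** Let $S_\delta$ be the union of the lit pixels. Since $S$ is compact, $|S_\delta\setminus S|\to0$. Before bias and activation, an entry of the first layer equals
$$
\varepsilon_1\delta^{-2}\int_{S_\delta}\mathcal W_1^\delta(q-s_1\delta i)\,dq,
$$
where $\mathcal W_1^\delta$ is the piecewise constant extension of the sampled filter. Its values for $S$ and $S'$ differ by at most $C|S\triangle S'|+o(1)$, uniformly in $i$.

If $\mathcal W_1$ is Lipschitz, then $\|\mathcal W_1^\delta-\mathcal W_1\|_\infty=O(\delta)$. The difference is then at most $C\max\{1,\operatorname{Lip}(\mathcal W_1)\}\,d(S,S')+o(1)$. Division by the area preserves both bounds, because $\big||S|-|S'|\big|\le d(S,S')$.

Each later layer is Lipschitz for the maximum norm, with constant $O(\varepsilon_l(J_l+1)^2)=O(1)$. ∎

**Proof of Proposition 3.1.** Let $u=d_H(S,S')\le\sqrt2$. Then $S'$ lies in the union of the $u$-neighborhoods of the pieces of $S$.

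For a convex piece of the unit square, Steiner's formula shows that the neighborhood adds area at most $4u+\pi u^2\le9u$.

For a star-shaped piece, the neighborhood lies in the dilation of the piece by $1+u/\kappa$ about the center of its disc. This adds area at most $3u/\kappa$ if $u\le\kappa$. If $u>\kappa$, use $|S'\setminus S|\le1$ instead.

Sum over the pieces and exchange the roles of $S$ and $S'$. ∎

**Proof of Theorem 3.2(i).** Here $N$ is Lipschitz on $\mathbb R^3$, say with constant $A$. If $X\in B_N$, $|Y|\le1/A$ and $u\in[0,1]$, then
$$
N((1-u)X+uY)\le(1-u)+uA|Y|\le1.
$$
So $B_N$ is star-shaped with respect to a ball of radius $1/A$, and each silhouette is star-shaped with respect to a disc of that radius. Apply Proposition 3.1. ∎

### A.2 Proof of Theorem 3.1

We build the body at ten times its final size. On $[0,1]$ let
$$
\psi(x)=K\operatorname{dist}\Big(x,\Big\{\tfrac1K,\tfrac3K,\dots,\tfrac{K-1}K\Big\}\Big),
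\qquad
\Omega=\{(x,y):0\le x\le1,\ |y-\psi(x)|\le2\}.
$$
The body has three kinds of pieces.

- For $1\le j\le K$, the parallelogram $P_j=\Omega\cap\{\frac{j-1}K\le x\le\frac jK\}$ is placed at depth $t_j=-\psi'/K\in\{\pm1\}$, where $\psi'$ is the slope on that interval.
- For $0\le j\le K$, the polygon $D_j=\{0\le x\le1,\ 2K|x-\frac jK|+|y-\psi(\frac jK)|\le2\}$ is placed at depth $0$.
- The box $[\frac1{2K},1-\frac1{2K}]\times[0,1]\times[-1,1]$ meets all the other pieces.

On $D_j$ we have $|y-\psi(x)|\le2-K|x-j/K|$. Hence the front silhouette is $\Omega$, which has area $4$.

Let $0<\theta<1/(2K)$. Replacing $\pi R_\theta$ by the map $(x,y,t)\mapsto(x+t\theta,y)$ moves each convex piece by $O(\theta^2)$ in Hausdorff distance. It therefore changes the silhouette by area $O_K(\theta^2)$. Call the resulting set $\Omega_\theta$. Since $t_1=1$ and $t_K=-1$, it lies in the strip $0\le x\le1$. We compare its vertical sections with those of $\Omega+K\theta\mathbf e$.

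Suppose first that $x$ is farther than $\theta$ from every $j/K$. Exactly one displaced parallelogram meets the vertical line through $x$. Its section is centered at $\psi(x-t_j\theta)=\psi(x)+K\theta$, and it contains the sections of the $D_j$ and of the box. So the two sets have the same section.

Suppose next that $|x-j/K|\le\theta$. Both sections contain the interval $|y-\psi(j/K)|\le2-2K\theta$, and both lie in the interval $|y-\psi(j/K)|\le2+2K\theta$. Such $x$ contribute area $O_K(\theta^2)$.

After scaling by $1/10$, we obtain
$$
\big|\mathcal S(R_\theta,a')\,\triangle\,\mathcal S\big(\mathrm{Id},a'+\tfrac{K\theta}{10}\mathbf e\big)\big|\le C_K\theta^2.
$$
Passing through the pose $(R_\theta,a')$ gives
$$
\Delta\big((\mathrm{Id},a'),(\mathrm{Id},a'+\tfrac{K\theta}{10}\mathbf e)\big)\le c\theta+LC_K\theta^2 .
$$
Divide the segment from $z_0$ to $z_1$ into $k$ equal steps, so that $\theta=10h/(Kk)$. Summing and letting $k\to\infty$ gives $\Delta(z_0,z_1)\le10ch/K$. ∎

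### A.3 Function representation of silhouettes

For homogeneous functions, $\|\cdot\|_\infty$ is taken over $\mathbb S^2$ and Lipschitz constants are taken over $\mathbb R^3$. The *sight line* through $q=(x,y)$ at angle $\theta$ is
$$
X_{\theta,q}(t)=R_\theta^{-1}(x,y,t)=(x\cos\theta-t\sin\theta,\ y,\ x\sin\theta+t\cos\theta).
$$
For a gauge $N$, put
$$
n(\theta,q)=\min_tN(X_{\theta,q}(t)),
\qquad
S_\theta[N]=\pi R_\theta B_N=\{q:n(\theta,q)\le1\}.
$$
The function $n$ is homogeneous of degree one in $q$. We write $n_1,n_2,n_*,\tilde n$ for the functions attached to $N_1,N_2,N_*,\tilde N$. From now on $q$ ranges over $\mathbb S^1$, and $dq$ is arclength.

Call $N$ *$M$-bounded* if $1/M\le N\le M$ on $\mathbb S^2$. Then $1/M\le n\le M$. Every point of a sight line with $N\le n+1$ has norm at most $M(M+1)$. Hence, for $M$-bounded gauges and with $C=C(M)$,
$$
|n-\tilde n|\le C\|N-\tilde N\|_\infty,
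\qquad
\operatorname{Lip}\big(n|_{\mathbb R\times\mathbb S^1}\big)\le C\operatorname{Lip}(N).
\tag{2}
$$
Polar coordinates give
$$
|S_\theta[N]\triangle S_{\theta'}[\tilde N]|\le C\int|n(\theta,q)-\tilde n(\theta',q)|\,dq,
\qquad
|S_\theta[N]\triangle S_\theta[\tilde N]|\le C\|N-\tilde N\|_\infty .
\tag{3}
$$

Given a length $r$, define the *excess* of $N_i$ by
$$
w_i(\theta,q)=\min_{t_0}\ \max_{t_0\le t\le t_0+r}N_i(X_{\theta,q}(t))-n_i(\theta,q).
$$
It vanishes when the minimum on the sight line is attained along a segment of length $r$. Finally, put $\Theta_0=[-\frac12,\frac12]$.

### A.4 One body with two appearances

**Lemma A.1.** *Let $h,r,\tau,\eta\in(0,\frac1{10}]$. Let $N_1,N_2$ be $M$-bounded gauges with Lipschitz constants at most $A$ and $\|N_1-N_2\|_\infty\le h$. There is a gauge $N_*$ with*
$$
\|N_*-N_1\|_\infty\le h,
\qquad
\operatorname{Lip}(N_*)\le A+\frac{8h}{r\tau\eta^5},
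$$
*and with the following property. For each $|\theta|\le\frac34$ and $i\in\{1,2\}$, there is $\theta_i$ with $|\theta_i-\theta|\le\tau$ and*
$$
|S_{\theta_i}[N_*]\triangle S_\theta[N_i]|\le C\Big(\eta h+A\tau+\int\min\{h,w_i(\theta,q)\}\,dq\Big).
$$
*Here $C$ depends only on $M$.*

**Proof.** Set
$$
m=\lceil\eta^{-3}\rceil,\qquad P=\frac{r\tau}{2m},\qquad \Lambda=\frac{\eta hm}{P},\qquad c_1=0,\qquad c_2=\frac1m .
$$
Then $h\le\Lambda\le8h/(r\tau\eta^5)$. Define two lattices and the cones over them:
$$
\Gamma_i=\big\{(\xi,\zeta):\ \zeta\in\tfrac P\tau\mathbb Z,\ \ \xi+c_{3-i}\tau\zeta\in P\mathbb Z\big\},
\qquad
\mathcal C_i=\{u(\xi,1,\zeta):u\in\mathbb R,\ (\xi,\zeta)\in\Gamma_i\}.
$$
Let
$$
N_*(X)=\min_{i=1,2}\Big(N_i(X)+\min\{h|X|,\ \Lambda\operatorname{dist}(X,\mathcal C_i)\}\Big).
$$
This is an $(M+1)$-bounded gauge with Lipschitz constant at most $A+\Lambda$. It satisfies $\|N_*-N_i\|_\infty\le h$ for both $i$.

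Fix $\theta$ and $i$, and put $j=3-i$. Choose $\theta_i$ within $\tau$ of $\theta$ so that $p=\tan\theta_i\in\tau(\mathbb Z+c_i)$. Note that $\cos\theta_i\ge\frac12$. On the row $\zeta=\nu P/\tau$, where $\nu\in\mathbb Z$, the linear form $\xi+p\zeta$ takes exactly the values
$$
P\mathbb Z\quad\text{on }\Gamma_j,
\qquad\qquad
P\big(\mathbb Z+(c_i-c_j)\nu\big)\quad\text{on }\Gamma_i .
\tag{4}
$$
So any $m$ consecutive rows of $\Gamma_i$ give all of $(P/m)\mathbb Z$.

*Upper bound on $n_*$.* Let $q=(x,y)$ with $y\ne0$. Suppose that $w_i(\theta,q)<h$, and let $J$ be an interval of length $r$ that attains the excess. For $t\in J$ we have $|X_{\theta,q}(t)|\le C$, and hence
$$
N_i(X_{\theta_i,q}(t))\le n_i(\theta,q)+w_i(\theta,q)+CA\tau .
$$
Write $X_{\theta_i,q}(t)=y\,(\xi(t),1,\zeta(t))$. The quantity $\xi(t)+p\zeta(t)=x/(y\cos\theta_i)$ does not depend on $t$. As $t$ runs over $J$, $\zeta(t)$ covers an interval of length at least $r/2=mP/\tau$, so it crosses $m$ consecutive rows.

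By (4), some $t\in J$ satisfies $\operatorname{dist}(X_{\theta_i,q}(t),\mathcal C_i)\le P/m$. At this point $N_*\le N_i+\eta h$. Therefore
$$
n_*(\theta_i,q)\le n_i(\theta,q)+C\big(\eta h+A\tau+\min\{h,w_i(\theta,q)\}\big).
\tag{5}
$$
If $w_i(\theta,q)\ge h$, then (5) follows directly from (2).

*Lower bound on $n_*$.* Call $q$ *exceptional* if $n_*(\theta_i,q)<n_i(\theta_i,q)$. For such $q$, let $X$ minimize $N_*$ on the sight line at angle $\theta_i$. Then $N_*(X)<N_i(X)\le N_j(X)+h|X|$, which forces $\Lambda\operatorname{dist}(X,\mathcal C_j)<h|X|$. So $q$ lies within $Ch/\Lambda\le CP\eta^2$ of $\pi R_{\theta_i}\mathcal C_j$.

By (4), this projection lies in the union of the lines $x=kP\cos\theta_i\cdot y$, $k\in\mathbb Z$. At most $1+4/(P\eta)$ of these lines have $|kP\cos\theta_i|\le1/\eta$. Each of them accounts for a set of $q$ of length at most $CP\eta^2$. The other lines account only for $q$ with $|y|\le C\eta$. The exceptional set thus has length at most $C\eta$.

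By (2), $n_*(\theta_i,q)\ge n_i(\theta,q)-CA\tau$ outside the exceptional set. On that set the same bound holds with an extra loss of $Ch$. Combining this with (5) and (3) proves the lemma. ∎

### A.5 Terraces

Fix a smooth gauge $N$ and $\lambda\in\{0,1\}$. Define
$$
f(X)=\frac{d}{d\alpha}N(R_\alpha^{-1}X)\Big|_{\alpha=0}-\lambda N(X)\,\partial_yN(X).
$$
This function is smooth away from the origin and homogeneous of degree one.

**Lemma A.2.** *Let $\eta\in(0,\frac1{10}]$. There are constants $C=C(N)$ and $A=A(N,\eta)\ge1$ with the following property. For every sufficiently small $b>0$, there are a smooth gauge $N_1$ with $\|N_1-N\|_\infty\le b$ and a length $r\in(0,\frac1{10}]$ such that, for all sufficiently small $\ell>0$, the gauges $N_1$ and $N_2=N_1+\ell f$ satisfy:*

**(a)** $\operatorname{Lip}(N_i)\le A$ for $i=1,2$;

**(b)** $\displaystyle\int_{\Theta_0}\int\min\{\ell,w_i(\theta,q)\}\,dq\,d\theta\le C\eta\ell$ for $i=1,2$;

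**(c)** $\displaystyle\int_{\Theta_0}d\big(S_\theta[N_2],\ S_{\theta+\ell}[N_1]+\lambda\ell\mathbf e\big)\,d\theta\le\eta\ell$.

**Proof.** Throughout, $\ell\le b$, and $b$ is small enough that all gauges are $M$-bounded for some $M=M(N)$.

*Step 1: construction.* Choose a smooth 1-periodic function $\Pi$ with
$$
-1\le\Pi\le0,\qquad \Pi'\ge-1,\qquad \Pi'=-1\ \text{ on }[\eta,1-\eta].
$$
Choose a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1/\eta]$ and to $0$ on $[2/\eta,\infty)$. For a phase $\varphi\in[0,1]$, to be chosen in Step 3, set
$$
T(s)=s+b\,\chi(s)\,\Pi(s/b+\varphi),
\qquad
N_1(X)=|y|\,T\big(N(X)/|y|\big).
$$
Near the plane $y=0$ this equals $N$, so $N_1$ extends to a smooth gauge. Clearly $\|N_1-N\|_\infty\le b$.

We have $T'=1+\chi\Pi'+b\chi'\Pi\ge0$, and $T'$ is bounded independently of $b$ and $\varphi$. With $s=N(X)/|y|$,
$$
\nabla N_1=T'(s)\nabla N+(T(s)-sT'(s))\nabla|y|.
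$$
The second term vanishes for $s\ge2/\eta$. This proves (a).

The coordinate $y$ is constant on each sight line, and $T$ is nondecreasing. Hence
$$
n_1(\theta,q)=|y|\,T(s(\theta,q)),
\qquad\text{where from now on }\ s(\theta,q)=n(\theta,q)/|y|.
\tag{6}
$$

*Step 2: first variation.* By Rademacher's theorem and homogeneity, $n$ is differentiable in $(\theta,x,y)$ at almost every point of $\mathbb R\times\mathbb S^1$. Fix such a point, and let $X=X_{\theta,q}(t)$ be any minimizer of $N$ on the sight line.

Put $\Phi(\theta,x,y,t)=N(R_\theta^{-1}(x,y,t))$. For this fixed $t$, the function $\Phi$ touches $n$ from above, so their derivatives in $(\theta,x,y)$ agree. Also $\partial_t\Phi=0$ there, and $\partial_\theta\Phi=-t\,\partial_x\Phi+x\,\partial_t\Phi$. It follows that
$$
\partial_\theta n=-t\,\partial_xn,
\qquad
f(X)=V(\theta,q):=\partial_\theta n-\lambda n\,\partial_yn .
\tag{7}
$$

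For a suitable $C_1=C_1(N)$, every minimizer of $N_1$ or $N_2$ on a sight line satisfies $N\le n+C_1b$. Let $\gamma_b(\theta,q)$ be the supremum of $|f(X)-V(\theta,q)|$ over all points of the sight line that satisfy this inequality. By compactness and (7), $\gamma_b\to0$ almost everywhere as $b\to0$. Since $\gamma_b$ is uniformly bounded,
$$
\int_{\Theta_0}\int\gamma_b\,dq\,d\theta\to0 .
\tag{8}
$$
If $X_i$ minimizes $N_i$ on the sight line, then $n_1+\ell f(X_2)\le n_2\le n_1+\ell f(X_1)$. Therefore
$$
|n_2-n_1-\ell V|\le\ell\gamma_b .
\tag{9}
$$

*Step 3: proof of (b).* Call $(\theta,q)\in\Theta_0\times\mathbb S^1$ *flat* if $s\le1/(2\eta)$ and the fractional part of $s/b+\varphi$ lies in $[\eta,1-2\eta]$. The first condition fails only where $|y|<2M\eta$. For each pair, the second fails for a proportion $3\eta$ of the phases. By Fubini's theorem we can choose $\varphi=\varphi(b)$ so that the non-flat pairs have measure at most $C\eta$.

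Put
$$
r=\min\Big\{\frac1{10},\ \frac{\eta^2b}{M\operatorname{Lip}(N)}\Big\}.
$$
At a flat pair, $T$ is constant on $[s,s+\eta b]$, and $|y|\ge2\eta/M$. Take a segment of the sight line of length $r$ that starts at a minimizer of $N$. On it $N/|y|\in[s,s+\eta b]$, so every point of the segment minimizes $N_1$. Thus $w_1=0$.

On the same segment, $N_2=n_1+\ell f\le n_2+2\ell\gamma_b$ by (9). So $w_2\le2\ell\gamma_b$. Together with (8), this proves (b) for small $b$.

*Step 4: the terraces average out.* For a test function $g$ with $|g|\le1$ and $\operatorname{Lip}(g)\le1$, put $k_g=n^{-3}g(q/n)$, where $n=n(\theta,q)$. Define
$$
\beta_b(\theta)=\sup_g\Big|\int k_g\,(T'(s)-1)\,\partial_\theta n\,dq\Big| .
$$
We claim that
$$
\int_{\Theta_0}\beta_b\,d\theta\to0\qquad\text{as } b\to0.
\tag{10}
$$

Fix $\theta$ such that (7) holds for almost every $q$. On each open half-circle $\pm y>0$, the function $s=n(\theta,x/|y|,\pm1)$ is locally Lipschitz. Its derivative along the circle vanishes only where $\partial_xn=0$. By (7), $\partial_\theta n=0$ at those points.

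A locally Lipschitz function of one variable has zero derivative almost everywhere on the preimage of a null set. Consequently, the image under $s$ of the finite signed measure $k_g\,\chi(s)\,\partial_\theta n\,dq$ has a density $\varrho\in L^1(\mathbb R)$. The integral in the definition of $\beta_b$ equals
$$
\int_{\mathbb R}\varrho(u)\,\Pi'(u/b+\varphi)\,du+O_{N,\eta}(b).
$$
This tends to zero uniformly in $\varphi$. To see this, approximate $\varrho$ in $L^1$ by smooth compactly supported functions and integrate by parts.

The functions $k_g$ form a relatively compact subset of $C(\mathbb S^1)$, and $(T'(s)-1)\partial_\theta n$ is bounded independently of $b$. So the convergence is uniform in $g$, that is, $\beta_b(\theta)\to0$. Dominated convergence gives (10).

*Step 5: proof of (c).* In polar coordinates,
$$
\int_{S_\theta[N_i]}g=\int H(q,n_i(\theta,q))\,dq,
\qquad
H(q,v)=\int_0^{1/v}g(uq)\,u\,du .
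$$
The derivative $\partial_vH=-v^{-3}g(q/v)$ is bounded and Lipschitz for $v\in[1/M,M]$, uniformly in $g$. By (2) and (9),
$$
\frac1\ell\Big(\int_{S_\theta[N_2]}g-\int_{S_\theta[N_1]}g\Big)
=-\int k_gV\,dq+O_N\Big(b+\int\gamma_b\,dq\Big).
\tag{11}
$$

Write $S'=S_{\theta+\ell}[N_1]$, and let
$$
\sigma_\ell(\theta)=\int\Big|\frac{n_1(\theta+\ell,q)-n_1(\theta,q)}\ell-\partial_\theta n_1(\theta,q)\Big|\,dq .
$$
Since $n_1$ is Lipschitz, $\int_{\Theta_0}\sigma_\ell\,d\theta\to0$ as $\ell\to0$ with $b$ fixed. By (6), $\partial_\theta n_1=T'(s)\,\partial_\theta n$ almost everywhere. Hence
$$
\frac1\ell\Big(\int_{S'}g-\int_{S_\theta[N_1]}g\Big)
=-\int k_g\,T'(s)\,\partial_\theta n\,dq+O_N(Ab+\sigma_\ell).
\tag{12}
$$

It remains to account for the translation. We have $|S'\triangle S_\theta[N]|\le Cb$ and $|g(\cdot+\lambda\ell\mathbf e)-g|\le\ell$. The boundary of $S_\theta[N]$ is the Lipschitz curve $q\mapsto q/n$. On it, the outer normal times the length element is $n^{-2}\nabla_qn\,dq$. Applying the divergence theorem to the translates of $g$ on $S_\theta[N]$ gives
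$$
\frac1\ell\Big(\int_{S'+\lambda\ell\mathbf e}g-\int_{S'}g\Big)
=\lambda\int k_g\,n\,\partial_yn\,dq+O_N(b).
\tag{13}
$$

Add (12) and (13), and subtract (11). By the definition of $V$, the main terms reduce to $\int k_g(1-T'(s))\partial_\theta n\,dq$. Taking the supremum over $g$ gives, for almost every $\theta$,
$$
\frac1\ell\,d\big(S_\theta[N_2],S'+\lambda\ell\mathbf e\big)
\le\beta_b(\theta)+C\Big(Ab+\int\gamma_b\,dq+\sigma_\ell(\theta)\Big).
$$
Integrate over $\Theta_0$. By (8) and (10), part (c) follows on taking first $b$ and then $\ell$ small. ∎

### A.6 Proofs of Theorem 3.2(ii) and Corollary 3.1

Assume that $\omega(u)/u\to\infty$. Treating distances below and above $u$ separately gives, for any Lipschitz function $F$ on the sphere and any $u\in(0,2]$,
$$
\|F\|_\omega\le\Big(1+\frac2{\omega(u)}\Big)\|F\|_\infty+\frac u{\omega(u)}\operatorname{Lip}(F).
\tag{14}
$$
So uniform convergence with bounded Lipschitz constants implies convergence in $\|\cdot\|_\omega$. In particular, by mollification, every Lipschitz gauge belongs to $\mathfrak B_\omega$.

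For $\varepsilon\in(0,\frac1{10}]$ and $\lambda\in\{0,1\}$, define
$$
D_\ell[N](\theta)=\min\big\{d(S_{\theta'}[N],\ S_{\theta''}[N]+\lambda\ell\mathbf e):\ |\theta'-\theta|\le\varepsilon\ell,\ \ |\theta''-\theta-\ell|\le\varepsilon\ell\big\},
$$
$$
U_{\varepsilon,\lambda}=\Big\{N\in\mathfrak B_\omega:\ \int_{\Theta_0}D_\ell[N]\,d\theta<\varepsilon\ell\ \text{ for some }\ell\in(0,\varepsilon)\Big\}.
$$

**Lemma A.3.** *The set $U_{\varepsilon,\lambda}$ is open and dense in $\mathfrak B_\omega$.*

**Proof.** Openness follows from (3). For density, it suffices to approximate a smooth gauge $N$.

Let $\eta\le\varepsilon$, and take $N_1,N_2,r,A$ from Lemma A.2. Apply Lemma A.1 with
$$
h=(1+\|f\|_\infty)\,\ell,\qquad \tau=\eta\ell/A\le\varepsilon\ell .
$$
Use its conclusion with $i=2$ at the angle $\theta$, and with $i=1$ at the angle $\theta+\ell$. The triangle inequality and parts (b) and (c) of Lemma A.2 give
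$$
\int_{\Theta_0}D_\ell[N_*]\,d\theta\le C(\eta+\ell)\,\ell,
$$
where $C$ depends only on $N$. The term $C\ell^2$ accounts for the angles $\theta+\ell$ that fall outside $\Theta_0$.

We now fix the parameters in order.

1. Choose $\eta$ with $C\eta<\varepsilon/2$. This fixes $A$.
2. Choose $b$ small. Since $\operatorname{Lip}(N_1)\le A$, inequality (14) makes $\|N_1-N\|_\omega$ as small as we wish. This fixes $r$.
3. Let $\ell\to0$. The ratio $h/\tau$ does not depend on $\ell$, so $\operatorname{Lip}(N_*)$ stays bounded. Since $\|N_*-N_1\|_\infty\le h\to0$, inequality (14) gives $\|N_*-N_1\|_\omega\to0$.

For small $\ell$, the gauge $N_*$ lies in $U_{\varepsilon,\lambda}$ and is as close to $N$ as required. ∎

**Proof of Theorem 3.2(ii).** Let $\mathcal R\subset SO(3)$ be a countable dense set that contains $R_\theta$ for every rational $\theta$. Put
$$
\mathcal G=\big\{N:\ N\circ R^{-1}\in U_{1/k,\lambda}\ \text{ for all }R\in\mathcal R,\ k\ge10,\ \lambda\in\{0,1\}\big\}.
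$$
Rotations act on $\mathfrak B_\omega$ by isometries, so $\mathcal G$ is residual.

Fix $N\in\mathcal G$ and a regular encoder with constant $L$ and finite continuity constant $c$ on $\mathcal Z$. Let $Q$ be a rotation about the depth axis, and let $R\in\mathcal R$. Consider an arc
$$
z(\theta)=(QR_\theta R,\ a+\lambda\theta Q\mathbf e),\qquad\theta\in[\theta_0,\theta_1]\subset\Theta_0,
\tag{15}
$$
contained in $\mathcal Z$. When $\mathcal Z$ is a spin, we take $Q=\mathrm{Id}$, $\lambda=0$, and $R$ a rotation about the vertical axis.

Let $\varepsilon=1/k$, and let $\ell<\varepsilon$ witness that $N\circ R^{-1}\in U_{\varepsilon,\lambda}$. Write $D(\theta)=D_\ell[N\circ R^{-1}](\theta)$, and let $\theta',\theta''$ attain this minimum. Put
$$
z'=(QR_{\theta'}R,\ a+\lambda\theta Q\mathbf e),
\qquad
z''=(QR_{\theta''}R,\ a+\lambda(\theta+\ell)Q\mathbf e).
$$
For large $k$, the poses $z'$, $z''$ and $z(\theta+\ell)$ lie in $\mathcal Z$ for all $\theta\in[\theta_0,\theta_1]$.

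The pose $z'$ is within $\varepsilon\ell$ of $z(\theta)$, and $z''$ is within $\varepsilon\ell$ of $z(\theta+\ell)$. By invariance of $d$ under isometries, $d(\mathcal S(z'),\mathcal S(z''))=D(\theta)$. Therefore
$$
\Delta(z(\theta),z(\theta+\ell))\le2c\varepsilon\ell+LD(\theta).
$$
The function $F(\theta)=\Delta(z(\theta_0),z(\theta))$ is $2c$-Lipschitz and vanishes at $\theta_0$. Hence
$$
\ell F(\theta_1)-2c\ell^2
\le\int_{\theta_1}^{\theta_1+\ell}F-\int_{\theta_0}^{\theta_0+\ell}F
=\int_{\theta_0}^{\theta_1}\big(F(\theta+\ell)-F(\theta)\big)\,d\theta
\le(2c+L)\,\varepsilon\ell .
$$
Since $\ell<\varepsilon$, this gives
$$
\Delta(z(\theta_0),z(\theta_1))\le(4c+L)\,\varepsilon .
\tag{16}
$$
Letting $k\to\infty$ shows that $\Delta$ vanishes along the arc. Any two poses of a spin are joined by finitely many such arcs, which settles that case.

Now let $\mathcal Z$ be open and connected. Since $\Delta$ is continuous and $\mathcal R$ is dense, $\Delta$ vanishes along the arcs (15) in $\mathcal Z$ for every $R\in SO(3)$.

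Take $Q$ to be the identity or a quarter turn, and take $\lambda\in\{0,1\}$. The arcs are then the integral curves of four smooth vector fields on the space of poses. These fields span both translations and the rotations about the $x$- and $y$-axes. The bracket of the two rotation fields gives the rotation about the depth axis.

Chow's theorem (1939) states that, if smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many pieces of their integral curves. Applied to $\mathcal Z$, it shows that $\Delta$ vanishes on $\mathcal Z\times\mathcal Z$. ∎

**Proof of Corollary 3.1.** We may assume $\varepsilon\le\frac1{10}$. Take $\omega(u)=\sqrt u$. First approximate $N_0$ uniformly by a smooth gauge. By Lemma A.3 and the density of smooth gauges, $U_{\varepsilon/4,0}$ then contains a smooth gauge $N$ with $\|N-N_0\|_\infty<\varepsilon$.

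Repeat the derivation of (16) with $Q=R=\mathrm{Id}$, $\lambda=0$, and $\varepsilon/4$ in place of $\varepsilon$. All angles used lie in $(-1,1)$. The resulting bound is $(4c+L)\varepsilon/4\le\varepsilon(c+L)$. ∎
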